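\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\pp}{\mathrm{PP}}
\newcommand{\nppp}{\mathrm{NP}^{\mathrm{PP}}}
\newcommand{\sharpp}{\mathrm{\#P}}
\newcommand{\BM}{\textsc{Beneficial\-Merge}}
\newcommand{\BS}{\textsc{Beneficial\-Split}}
\newcommand{\majsat}{\textsc{MajSat}}
\newcommand{\emajsat}{\textsc{E-MajSat}}
\newcommand{\npsi}{\widehat{\psi}}
\newcommand{\problem}[3]{%
\begin{center}\small
\begin{tabularx}{0.96\textwidth}{lX}
\toprule
\multicolumn{2}{c}{#1}\\
\midrule
\textbf{Given:} & #2\\
\textbf{Question:} & #3\\
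\bottomrule
\end{tabularx}
\end{center}}

\title{False-Name Manipulation in Weighted Voting Games:\\
A Complexity Dichotomy for All Semivalues\\ and Their Normalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players in a weighted voting game may try to gain power by merging their
weights or by splitting their weight among false identities. Rey and
Rothe~\cite{RR13,RR14} prove that deciding whether this pays off is $\pp$-hard
for two semivalues, the Shapley--Shubik and the probabilistic Banzhaf index,
and they leave the normalized Banzhaf index open. We classify both problems for
every semivalue, every normalized semivalue, and every fixed number $m\geq2$ of
merging players or false identities. A semivalue is given by a probability
measure $\mu$ on $[0,1]$. Both problems are in $\p$ if $\mu$ is concentrated on
$\{0,1\}$, or if $m=2$, the index is not normalized, and $\mu$ is concentrated
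on $\{0,\frac12,1\}$. In every other case, with weights in binary, merging is
$\pp$-hard and splitting is $\nppp$-hard. They are complete for these classes
if the moments of $\mu$ are rational and computable in polynomial time. Our
reductions do not depend on the index, so the same games are hard for all of
these indices at once, and they work for any fixed rational relative quota in
$(0,1)$. In particular, merging two players of weight one is $\pp$-complete for
the normalized Banzhaf index, even under simple majority.
\end{abstract}

\section{Introduction}

In a weighted voting game, every player casts a certain number of votes, and a
proposal passes when the votes in its favor reach a quota. Parliaments,
councils of states, and shareholder meetings are the standard examples; the
book by Chalkiadakis et al.~\cite{CEW11} surveys the model and its
computational theory. A player's influence need not be proportional to her
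weight and is therefore measured by a power index. The
Shapley--Shubik index~\cite{SS54} and the probabilistic Banzhaf
index~\cite{DS79} belong to the family of \emph{semivalues}, which Dubey et
al.~\cite{DNW81} parameterize by the probability measures on $[0,1]$. Rescaling
a semivalue so that the players' powers add up to one yields a second family,
which contains the normalized Banzhaf index~\cite{Ban65}.

The complexity of gaining power by splitting into several identities, or by
merging with other players, was first investigated by Bachrach and
Elkind~\cite{BE08} and Aziz and Paterson~\cite{AP09}. Their joint
article~\cite{ABEP11} establishes $\np$-hardness for the Shapley--Shubik and
the normalized Banzhaf index. Building on work of Faliszewski and
Hemaspaandra~\cite{FH09}, Rey and Rothe~\cite{RR13,RR14} show that, for the
Shapley--Shubik and the probabilistic Banzhaf index, beneficial merging is
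$\pp$-complete and beneficial splitting is $\pp$-hard.\footnote{The
preprint~\cite[Theorems~3.7 and~3.10]{RR13} also places splitting into a fixed
number of identities in $\pp$, by trying all splits. The number of splits is
polynomial only if the manipulator's weight is polynomially bounded, and the
journal version~\cite{RR14} states the upper bound for the case that the new
weights are given. By Theorem~\ref{thm:main}, a $\pp$ upper bound for binary
weights would imply $\nppp=\pp$. Theorem~\ref{thm:variants} covers unary
weight.} They ask whether their results carry over to the normalized Banzhaf
index, and whether splitting is complete for $\nppp$ when the number of
identities is part of the input. Kaczmarek and Rothe~\cite{KR24,KR25} obtain
$\nppp$-completeness for control by adding or deleting players, and
in~\cite{KR24} they list the splitting problem as open. Each of these hardness
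proofs is a calculation for one particular index. For general semivalues,
Diakonikolas and Pavlou~\cite{DP19} study the complexity of the inverse power
index problem. Burnat and Davidson~\cite{BD26} compute the gain from splitting
in unanimity games and point out that normalization can change its sign.

We determine exactly for which semivalues and normalized semivalues, and for
which fixed numbers $m$ of merging players or identities, manipulation is hard.
Table~\ref{tab:main} summarizes the answer, which is Theorem~\ref{thm:main}. It
includes the normalized Banzhaf index and settles both questions of Rey and
Rothe mentioned above (the second one with $m$ in unary). The lower bounds need
no assumption on the measure, because the reductions never look at it: from a
formula we build one game in which all the hard indices agree on whether
manipulation pays off (Theorems~\ref{thm:merge} and~\ref{thm:split}). The quota
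of this game can be prescribed to be a simple majority, a two-thirds majority,
or any other fixed rational fraction of the total weight strictly between zero
and one.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & \multicolumn{2}{c}{semivalue} & normalized semivalue\\
measure $\mu$ & $m=2$ & $m\geq3$ & $m\geq2$\\
\midrule
$\mu(\{0,1\})=1$ & $\p$ & $\p$ & $\p$\\
$\mu(\{0,\frac12,1\})=1$ and $\mu(\{\frac12\})>0$ & $\p$ & hard & hard\\
every other $\mu$ & hard & hard & hard\\
\bottomrule
\end{tabular}
\caption{The dichotomy for fixed $m$ and binary weights. ``Hard'' means that
merging is $\pp$-hard and splitting is $\nppp$-hard. Completeness holds if
$\mu$ has rational, polynomial-time computable moments.}
\label{tab:main}
\end{table}

\section{Preliminaries}

A \emph{weighted voting game} (WVG) $\G=(w_1,\dots,w_n;q)$ has players
$N=\{1,\dots,n\}$, nonnegative integer weights $w_i$, and an integer quota $q$
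with $0<q\leq w(N)$, where $w(C)=\sum_{i\in C}w_i$. Numbers are written in
binary unless stated otherwise. A coalition $C\subseteq N$ \emph{wins}, written
$v(C)=1$, if $w(C)\geq q$. Otherwise it \emph{loses} and $v(C)=0$. Player $i$
is \emph{pivotal} for $C$ if $C$ loses and $C\cup\{i\}$ wins. For a rational
$\theta\in(0,1)$, we call $\G$ a \emph{$\theta$-majority game} if
$q=\lfloor\theta\,w(N)\rfloor+1$.

Throughout, $\mu$ is a Borel probability measure on $[0,1]$. Its
\emph{semivalue}~\cite{DNW81} and its \emph{normalized semivalue} are
\begin{align*}
\psi_\mu(\G,i)&=\sum_{C\subseteq N\setminus\{i\}}
 \bigl(v(C\cup\{i\})-v(C)\bigr)\int p^{|C|}(1-p)^{n-1-|C|}\,d\mu(p),\\
\npsi_\mu(\G,i)&=\frac{\psi_\mu(\G,i)}{\sum_{j\in N}\psi_\mu(\G,j)},
\end{align*}
with the conventions $0^0=1$ and $0/0=0$. The denominator is positive if
$\mu(\{0,1\})<1$, since some player is pivotal for some coalition. For Lebesgue
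measure, both indices equal the Shapley--Shubik index. For the point mass at
$\frac12$, they are the probabilistic and the normalized Banzhaf index.

We say that $\mu$ has \emph{polynomial-time moments} if $\int p^j\,d\mu(p)$ is
rational and can be computed, as a fraction, in time polynomial in~$j$. This
holds for the two measures just mentioned, for all point masses at rational
points, and for all beta distributions with rational parameters.

Let $F(p_1,\dots,p_n)$ be the probability that a random coalition wins when
each player $j$ joins it independently with probability~$p_j$. This is Owen's
multilinear extension~\cite{Owe72}. Its derivative with respect to $p_i$ is the
probability that $i$ is pivotal for the random coalition of the other players,
so
\begin{equation}\label{eq:owen}
\psi_\mu(\G,i)=\int\frac{\partial F}{\partial p_i}(p,\dots,p)\,d\mu(p).
\end{equation}

Let $\PI\in\{\psi_\mu,\npsi_\mu\}$. A \emph{split} of player $i$ is a tuple
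$x=(x_1,\dots,x_r)$ of nonnegative integers, its \emph{parts}, with sum $w_i$.
In the game $\G_x$, player $i$ is replaced by identities $i_1,\dots,i_r$ with
these weights, and the quota stays the same. The \emph{gain} of $x$ is
\[
\sum_{j=1}^r\PI(\G_x,i_j)-\PI(\G,i),
\]
and $x$ is \emph{beneficial} if its gain is positive. By~\eqref{eq:owen},
players of weight zero have no power and do not affect anyone else's, so parts
equal to zero may be dropped. \emph{Merging} a coalition $S$ replaces its
members by one player of weight $w(S)$. It is beneficial if the split that
undoes it has negative gain. Following~\cite{ABEP11,RR13}, we consider these
problems for each fixed $m\geq2$.

\problem{$\PI$-$m$-\BM}
{A WVG $\G$ and a coalition $S$ of $m$ players.}
{Is merging $S$ beneficial with respect to $\PI$?}

\problem{$\PI$-$m$-\BS}
{A WVG $\G$ and a player $i$.}
{Does $i$ have a split into $m$ parts that is beneficial with respect to $\PI$?}

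In $\PI$-\BM{} the size of $S$ is arbitrary, and in $\PI$-\BS{} the number $m$
is part of the input and is written in unary. We call the pair $(\PI,m)$
\emph{degenerate} if
\[
\mu(\{0,1\})=1,\qquad\text{or}\qquad
\PI=\psi_\mu,\ m=2,\ \text{and}\ \mu(\{0,\tfrac12,1\})=1.
\]

Hardness refers to polynomial-time many-one reductions. The class $\sharpp$
consists of the functions that count the accepting paths of nondeterministic
polynomial-time machines; it is closed under addition and multiplication. A
problem is in Gill's class $\pp$~\cite{Gil77} if and only if its yes-instances
are those $I$ with $f_1(I)>f_2(I)$, for some $f_1,f_2\in\sharpp$
(see~\cite{FFK94}). Moreover, $\pp$ is closed under polynomial-time truth-table
reductions~\cite{FR96}. The $\pp$-complete problem \majsat{} asks whether a
boolean formula $\varphi(z)$ is satisfied by more than half of its
assignments~\cite{Gil77}. The problem \emajsat{} asks, for a formula
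$\varphi(y,z)$ with two blocks of variables, whether there is an assignment to
$y$ under which more than half of the assignments to $z$ satisfy $\varphi$.
Littman et al.~\cite{LGM98} show that it is complete for $\nppp$, the class
$\np$ with a $\pp$ oracle.

\section{Merging and Splitting Are Hard in All Nondegenerate Cases}

We first construct a game in which the sign of the gain of a split is that of a
linear combination of values of a function $H$ of our choice, taken at the
subset sums of the split. The coefficients depend on the index, but we show
that they obey inequalities that do not. Two choices of $H$ then give all lower
bounds.

\subsection{Encoding a Function in a Majority Game}

An \emph{encoded function} is given by an integer $W\geq2$, a power of two $K$,
and a boolean circuit that computes an integer $E(s,z)\in[-K,K]$ from
$s\in\{0,\dots,W\}$ and $z\in\{0,1\}^u$. It is the function
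\[
H(s)=\sum_{z\in\{0,1\}^u}E(s,z),
\]
and we require $H(0)=H(W)=0$. In a game with a distinguished player $i$ of
weight $W$, let $O=N\setminus\{i\}$, and call $q-w(C)$ the \emph{deficit} of
$C\subseteq O$. Thus $i$ is pivotal for $C$ exactly if the deficit of $C$ lies
in $\{1,\dots,W\}$.

The next lemma prescribes the number of coalitions with each of these
deficits, of which there may be exponentially many. Its proof uses the digit
encoding and the two balancing weights from Karp's reductions~\cite{Kar72}. The
idea of controlling the sizes of the relevant coalitions is taken
from~\cite{FH09}, and it also appears in~\cite{RR13,KR24}.

\begin{lemma}\label{lem:game}
Fix a rational $\theta\in(0,1)$. Given an encoded function $H$ and $m\geq2$ in
unary, one can construct in polynomial time a $\theta$-majority game $\G^H$
with a player $i$ of weight $W$, and positive integers $k,\ell,L$, such that
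the following hold with $c(d)=L+H(d)-H(d-1)$.
\begin{enumerate}
\item[(a)] $|O|=k+\ell$, $k=\ell+m$, and $2^{m+4}LW\leq2^\ell$.
\item[(b)] For $1\leq d\leq W$, the subsets of $O$ with deficit $d$ consist of
exactly $c(d)$ coalitions of size $k$ and $c(W+1-d)$ coalitions of size $\ell$.
\item[(c)] There are two players in $O$ such that every coalition containing
both wins and every coalition containing neither loses.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=2^{u+1}K$, and let $R$ be the least power of two with $R\geq W$. Build a
circuit of NAND gates whose inputs are $z\in\{0,1\}^u$ and the bits of two
integers $0\leq\sigma<R$ and $0\leq j<4K$, and which accepts if and only if
\[
\sigma<W\quad\text{and}\quad j<2K+E(W-\sigma,z)-E(W-\sigma-1,z).
\]
The last expression lies in $[0,4K]$. Hence, for $1\leq d\leq W$, the circuit
accepts exactly $c(d)$ inputs with $\sigma=W-d$. In total it accepts
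$\sum_{d=1}^Wc(d)=LW$ inputs.

We describe the circuit by linear equations in $0/1$ variables. Introduce a
variable for each input bit. For each gate, with inputs $\xi$ and $\xi'$,
introduce an output variable $\gamma$, a slack variable $\gamma'$, and the
equation
\[
\xi+\xi'+2\gamma+\gamma'=3.
\]
For given $\xi,\xi'$ this has exactly one solution, and in it
$\gamma=1-\xi\xi'$. Add the equation $\gamma=1$ for the output gate. The
solutions now correspond bijectively to the accepted inputs. If $V$ is the
number of variables so far, then $LW\leq2^V$.

Put $\ell=V+m+4$ and $k=\ell+m$. For each of the $V$ variables $\xi$, add a
variable $\bar\xi$ with the equation $\xi+\bar\xi=1$. Add also $k-V-1$
variables, each with an equation setting it to $1$, and $\ell-V-1$ variables,
each with an equation setting it to $0$. There are now $k+\ell-2$ variables.
Each previous solution extends uniquely, and every solution has exactly $k-1$
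ones.

Multiply the equations by distinct powers of ten and add them, to obtain one
equation $\sum_\xi a_\xi\xi=U$. Both sides of every original equation take
values in $\{0,\dots,5\}$, so no carries occur and the solutions are unchanged.
Create a player of weight $Ra_\xi$ for each variable $\xi$. If $\xi$ is a bit
of $\sigma$, add the place value of this bit to its weight. A set $X$ of these
players has weight $R\sum_{\xi\in X}a_\xi+\sigma(X)$, where
$0\leq\sigma(X)<R$ is the value of $\sigma$ encoded by $X$. Let $Q=RU+W$. For
$1\leq d\leq W$, the set $X$ has weight $Q-d$ if and only if it is a solution
with $\sigma(X)=W-d$. So there are $c(d)$ such sets, all of size $k-1$.

Let $\alpha$ be the total weight of these players, and put $q=2(\alpha+W+Q)$.
Add player $i$ of weight $W$ and players $o_1,o_2$ of weights $q-Q$ and
$q+Q-W-\alpha-1$. The total weight is $2q-1$, so with quota $q$ we have a
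$\frac12$-majority game satisfying~(a). Since $\alpha+W<q$, the players
$o_1,o_2$ satisfy~(c). Consequently, a coalition with deficit
$d\in\{1,\dots,W\}$ contains exactly one of them. Those containing $o_1$ are
the $c(d)$ sets $X\cup\{o_1\}$ with $w(X)=Q-d$, and they have size $k$. Taking
complements in $O$ exchanges $o_1$ with $o_2$, size $k$ with size $\ell$, and
deficit $d$ with deficit $W+1-d$. This proves~(b) and finishes the case
$\theta=\frac12$.

If $\theta\neq\frac12$, let $D$ be the least multiple of the denominator of
$\theta$ such that $D\cdot\min\{\theta,1-\theta,|1-2\theta|\}\geq2q$. Add
players $o_3,o_4$ of weights $\theta D+1-q$ and $(1-\theta)D-q$, and change the
quota to $\theta D+1$. The total weight is now $D$, so this is a
$\theta$-majority game, and $o_3,o_4$ satisfy~(c). A coalition containing $o_4$
but not $o_3$ has weight within $q$ of $(1-\theta)D$. It therefore wins if
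$\theta<\frac12$ and loses if $\theta>\frac12$, whether or not it contains~$i$.
Thus the coalitions with deficit in $\{1,\dots,W\}$ are precisely the previous
ones with $o_3$ added, and their deficits are unchanged. Increasing $k$ and
$\ell$ by one gives (a) and~(b).
\end{proof}

\subsection{The Gain of a Split}

In this subsection we fix a game $\G^H$ from Lemma~\ref{lem:game}, a measure
$\mu$ with $\mu(\{0,1\})<1$, and $\PI\in\{\psi_\mu,\npsi_\mu\}$. Let
\[
g(p)=p^k(1-p)^\ell,
\]
and define the measure $\nu$ by $\int f\,d\nu=\int(f(p)+f(1-p))\,d\mu(p)$. It
is invariant under $p\mapsto1-p$. For a split $x$ into $r$ parts and
$T\subseteq[r]=\{1,\dots,r\}$, write $x(T)=\sum_{j\in T}x_j$. Suppressing the
dependence on $r$, put
\[
e_a=\int g(p)\,p^a(1-p)^{r-1-a}\,d\nu(p)\qquad(0\leq a\leq r-1).
\]

\begin{lemma}\label{lem:gain}
There is a number $\rho$ with $0\leq\rho\ell\leq2^{-m-1}$, equal to zero for
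$\psi_\mu$ and positive for $\npsi_\mu$, such that the gain of every split $x$
of $i$ into $r\geq2$ positive parts has the same sign as
\[
\Lambda(x)=\sum_{\emptyset\neq T\subsetneq[r]}\lambda_{|T|}\,H(x(T)),
\qquad\text{where}\quad
\lambda_a=(a-\rho k)\,e_{a-1}-(r-a-\rho\ell)\,e_a.
\]
\end{lemma}

\begin{proof}
Let $F_x(\tilde p,p)$ be the winning probability after the split when the
players in $O$ join with probability $\tilde p$ and the identities join with
probability $p$. Define $F_0(\tilde p,p)$ in the same way before the split. If
$T\subseteq[r]$ is the random set of identities that join, let
\[
f_d(p)=\Pr[x(T)\geq d],\qquad
h(p)=\mathbb{E}[H(x(T))]
=\sum_{\emptyset\neq T\subsetneq[r]}H(x(T))\,p^{|T|}(1-p)^{r-|T|}.
\]
Since $\sum_{d=1}^sc(d)=Ls+H(s)$ and $\mathbb{E}[x(T)]=pW$, we have
\[
\sum_{d=1}^Wc(d)\bigl(f_d(p)-p\bigr)
=\mathbb{E}\bigl[Lx(T)+H(x(T))\bigr]-LWp=h(p).
\]
Complementing $T$ shows that $f_{W+1-d}(p)=1-f_d(1-p)$, and therefore
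\[
\sum_{d=1}^Wc(W+1-d)\bigl(f_d(p)-p\bigr)=-h(1-p).
\]
For subsets of $O$ with deficit outside $\{1,\dots,W\}$, the outcome does not
depend on $i$ or her identities. By Lemma~\ref{lem:game}(b), it follows that
\begin{equation}\label{eq:diff}
F_x(\tilde p,p)-F_0(\tilde p,p)=g(\tilde p)\,h(p)-g(1-\tilde p)\,h(1-p).
\end{equation}

Let $A$ and $B$ be the total $\psi_\mu$-power of the identities and of $O$
after the split. Let $A_0$ and $B_0$ be that of $i$ and of $O$ before it.
Differentiate~\eqref{eq:diff} with respect to $p$ or $\tilde p$, set
$\tilde p=p$, and integrate. By~\eqref{eq:owen} and the chain rule,
\[
A-A_0=\int gh'\,d\nu,\qquad B-B_0=\int g'h\,d\nu.
\]

We next bound $A_0/B_0$. Let $\tau=\int p(1-p)\,d\mu(p)>0$. Both $g(p)$ and
$g(1-p)$ are at most $4^{1-\ell}p(1-p)$, so
\[
0<A_0=LW\int g\,d\nu\leq8LW4^{-\ell}\tau\leq2^{-m-1}2^{-\ell}\tau.
\]
Let $o,o'$ be the players from Lemma~\ref{lem:game}(c). For every
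$C\subseteq N\setminus\{o,o'\}$, either $o$ is pivotal for $C$ or $o'$ is
pivotal for $C\cup\{o\}$. If all players join with probability $p$, the
probabilities that $o$ and $o'$ are pivotal thus add up to at least
$\min\{p,1-p\}\geq p(1-p)$. Hence $B_0\geq\tau$, and
$\ell A_0/B_0\leq2^{-m-1}$.

For $\psi_\mu$, the gain is $A-A_0$, and we put $\rho=0$. For $\npsi_\mu$, the
gain is $A/(A+B)-A_0/(A_0+B_0)$, which has the sign of
$B_0(A-A_0)-A_0(B-B_0)$, and we put $\rho=A_0/B_0$. In both cases the gain has
the sign of $\int(gh'-\rho g'h)\,d\nu$. Finally, for $b(p)=p^a(1-p)^{r-a}$ with
$1\leq a\leq r-1$,
\[
\int gb'\,d\nu=ae_{a-1}-(r-a)e_a,\qquad \int g'b\,d\nu=ke_{a-1}-\ell e_a.
\]
Substituting the expansion of $h$ gives $\int(gh'-\rho g'h)\,d\nu=\Lambda(x)$.
\end{proof}

The following lemma is the only place where nondegeneracy enters the lower
bounds.

\begin{lemma}\label{lem:coeff}
Let $2\leq r\leq m$.
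\begin{enumerate}
\item[(a)] $0<e_0\leq e_1\leq\dots\leq e_{r-1}$.
\item[(b)] $\lambda_1\leq0$, and $\lambda_1<0$ if $(\PI,r)$ is nondegenerate.
\item[(c)] $\lambda_a\leq(2m)^me_0$ for $1\leq a\leq r-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $e_0>0$ because $\mu(\{0,1\})<1$. For $1\leq a\leq r-1$, put
$\alpha=k+a-1$ and $\beta=\ell+r-1-a$. Then $\alpha>\beta$, as $k=\ell+m$. By
the symmetry of $\nu$,
\begin{align*}
e_a-e_{a-1}&=\int p^\alpha(1-p)^\beta(2p-1)\,d\nu\\
&=\frac12\int\bigl(p(1-p)\bigr)^\beta
\bigl(p^{\alpha-\beta}-(1-p)^{\alpha-\beta}\bigr)(2p-1)\,d\nu.
\end{align*}
The last integrand is nonnegative, and it is positive outside
$\{0,\frac12,1\}$.

(b) Using $k=\ell+m$ again, we can write
\[
-\lambda_1=(r-2)\,e_1+(1-\rho\ell)(e_1-e_0)+\rho m\,e_0.
\]
All three terms are nonnegative. The first is positive if $r\geq3$. The second
is positive if $\mu(\{0,\frac12,1\})<1$, by the proof of~(a). The third is
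positive if the index is normalized. A nondegenerate pair meets at least one of
these conditions.

(c) Since $a-\rho k\leq r$ and $r-a-\rho\ell\geq\frac12$,
\[
\lambda_a\leq re_{a-1}-\frac{e_a}{2}
=\int g(p)\,p^{a-1}(1-p)^{r-1-a}\Bigl(r(1-p)-\frac p2\Bigr)\,d\nu.
\]
Wherever the integrand is positive, we have $p<2r(1-p)$. The integrand is thus
everywhere at most $r(2r)^{a-1}g(p)(1-p)^{r-1}$, and
$r(2r)^{a-1}\leq(2m)^m$.
\end{proof}

To reduce to the splitting problem, we must also control the splits that the
reduction does not intend. The next lemma shows that a large constant value of
$H$ on an initial interval penalizes small parts, whatever the index.

\begin{lemma}\label{lem:penalty}
Let $3\leq r\leq m$, and let $x$ be a split into $r$ positive parts with
$x_1\leq Y<x_r$ for some number $Y$. Then
\[
\sum_{T\neq\emptyset,\ x(T)\leq Y}\lambda_{|T|}\leq-\frac{e_0}{2}.
\]
\end{lemma}

\begin{proof}
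Consider the directed graph on the subsets of $[r]$ that has, for each $T$ and
$j\notin T$, an edge $T\to T\cup\{j\}$ of value $e_{|T|}$. At a set of size
$a$, where $1\leq a\leq r-1$, the incoming minus the outgoing value is
$ae_{a-1}-(r-a)e_a$. At the empty set it is $-re_0$. The family
$\D=\{T: x(T)\leq Y\}$ does not contain $[r]$ and is closed under taking
subsets, so no edge enters it from outside. Sum these differences over $\D$.
The edges within $\D$ cancel, and if $Z$ is the total value of the edges
leaving $\D$, we obtain
\[
\sum_{T\in\D\setminus\{\emptyset\}}
\bigl(|T|\,e_{|T|-1}-(r-|T|)\,e_{|T|}\bigr)=re_0-Z.
\]

For $J\in\{\emptyset,\{1\}\}$, consider the paths
\[
J\to J\cup\{r\}\qquad\text{and}\qquad
J\to J\cup\{j\}\to J\cup\{j,r\}\quad(2\leq j\leq r-1).
\]
These $2r-2$ paths are edge-disjoint, start in $\D$, and end outside it. So at
least $2r-2\geq r+1$ edges leave $\D$. If $T^*$ is a member of $\D$ of maximum
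size $a^*$, then $T^*\to T^*\cup\{r\}$ is a leaving edge of value $e_{a^*}$. By
Lemma~\ref{lem:coeff}(a), we get $Z\geq e_{a^*}+re_0$. Since
$\lambda_a\leq ae_{a-1}-(r-a)e_a+\rho\ell e_a$, the sum in the statement is at
most
\[
re_0-Z+2^r\rho\ell\,e_{a^*}\leq-e_{a^*}+\frac{e_{a^*}}{2}\leq-\frac{e_0}{2}.
\qedhere
\]
\end{proof}

\subsection{Two Reductions That Do Not Depend on the Index}

We begin with merging. As in~\cite{RR13}, the merging players have weight one.

\begin{theorem}\label{thm:merge}
Fix $m\geq2$ and a rational $\theta\in(0,1)$. From a formula $\varphi(z)$ one
can construct in polynomial time a $\theta$-majority game and a coalition $S$
of $m$ players of weight one with the following property. For every $\mu$ and
every $\PI\in\{\psi_\mu,\npsi_\mu\}$ such that $(\PI,m)$ is nondegenerate,
merging $S$ is beneficial if and only if $\varphi\in\majsat$.
\end{theorem}

\begin{proof}
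Identify truth values with $0$ and $1$. Let $W=m$ and $K=1$, let
$E(1,z)=2\varphi(z)-1$, and let $E(s,z)=0$ for $s\neq1$. Then $H$ vanishes
except at $1$, and $H(1)>0$ if and only if $\varphi\in\majsat$. Output the game
that arises from $\G^H$ by the split $x=(1,\dots,1)$ of $i$, and let $S$
consist of the $m$ identities. Splitting preserves the quota and the total
weight, so this is a $\theta$-majority game. By Lemma~\ref{lem:gain}, merging
$S$ is beneficial if and only if $\Lambda(x)=m\lambda_1H(1)$ is negative. By
Lemma~\ref{lem:coeff}(b), this is equivalent to $H(1)>0$.
\end{proof}

For splitting we reduce from \emajsat{}, which is also the starting point of
Kaczmarek and Rothe~\cite{KR24} for control by adding players. Here the
assignment to $y$ is encoded in the weight of a single identity.

\begin{theorem}\label{thm:split}
Fix $m\geq2$ and a rational $\theta\in(0,1)$. From a formula $\varphi(y,z)$ one
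can construct in polynomial time a $\theta$-majority game and a player $i$ with
the following properties.
\begin{enumerate}
\item[(a)] If $\varphi\in\emajsat$, then for each $r\in\{2,\dots,m\}$ there is
one split of $i$ into $r$ positive parts that is beneficial for all $\mu$ and
$\PI\in\{\psi_\mu,\npsi_\mu\}$ such that $(\PI,r)$ is nondegenerate.
\item[(b)] If $\varphi\notin\emajsat$, then no split of $i$ into at most $m$
parts is beneficial for $\psi_\mu$ or $\npsi_\mu$, for any $\mu$ with
$\mu(\{0,1\})<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y$ consist of $t$ variables and $z$ of $u$ variables. Put $Y=2^t$, and
identify the assignments to $y$ with the integers $0,\dots,Y-1$. Let $W=2mY+1$,
let $K$ be the least power of two with $K\geq2(4m)^m$, and define
\[
E(s,z)=\begin{cases}
K&\text{if }1\leq s\leq Y,\\
1-2\varphi(s-Y-1,z)&\text{if }Y<s\leq2Y,\\
0&\text{otherwise.}
\end{cases}
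\]
Output $\G^H$ and $i$. Note that $H(Y+1+y)<0$ if and only if more than half of
the assignments to $z$ satisfy $\varphi(y,z)$.

Let $x$ be a split into $r$ positive parts, where $2\leq r\leq m$. If $r=2$,
only singletons occur in the sum defining $\Lambda(x)$. If all parts exceed
$Y$, then $H(x(T))=0$ whenever $|T|\geq2$. In both cases,
\begin{equation}\label{eq:single}
\Lambda(x)=\lambda_1\sum_{j=1}^rH(x_j).
\end{equation}

(a) Choose $s\in\{Y+1,\dots,2Y\}$ with $H(s)<0$, and let
$x=(s,\dots,s,W-(r-1)s)$. The last part exceeds $2Y$. By~\eqref{eq:single} and
Lemma~\ref{lem:coeff}(b), $\Lambda(x)=(r-1)\lambda_1H(s)>0$ whenever $(\PI,r)$
is nondegenerate.

(b) Now $H\geq0$ everywhere. Drop the parts equal to zero. If only one part
remains, the gain is zero. If two parts remain or all parts exceed $Y$, then
$\Lambda(x)\leq0$ by~\eqref{eq:single} and Lemma~\ref{lem:coeff}(b). Otherwise
$r\geq3$ and some part is at most $Y$. Another part exceeds $Y$, because
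$W>mY$. After reordering the parts, Lemma~\ref{lem:penalty} shows that the sets
$T$ with $x(T)\leq Y$ contribute at most
\[
-2^uK\,\frac{e_0}{2}\leq-2^u(4m)^me_0
\]
to $\Lambda(x)$. There are at most $2^m$ other sets, and each of them satisfies
$0\leq H(x(T))\leq2^u$. By Lemma~\ref{lem:coeff}(c), they contribute at most
$2^m2^u(2m)^me_0=2^u(4m)^me_0$. Hence $\Lambda(x)\leq0$.
\end{proof}

\subsection{Upper Bounds and the Dichotomy}

It remains to give algorithms. The first one uses the known fact that merging
two players preserves their total probabilistic Banzhaf
power~\cite{Leh88,RR10}, whose short proof we include.

\begin{lemma}\label{lem:easy}
If $(\PI,m)$ is degenerate, then $\PI$-$m$-\BM{} and $\PI$-$m$-\BS{} are
in~$\p$.
\end{lemma}

\begin{proof}
Consider a split $x$ of a player of weight $W$. If $x$ has two parts and
$1\leq d\leq W$, then the probability $f_d(p)$ that the joining identities have
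weight at least $d$ is $2p-p^2$, $p$, or $p^2$. Before the split it is $p$. All
these functions have derivative $1$ at $p=\frac12$. By~\eqref{eq:owen}, an atom
of $\mu$ at $\frac12$ therefore contributes nothing to the $\psi_\mu$-gain
of~$x$.

Let $q^*=w(N)-q+1$. The atoms at $0$ and $1$ give a player of weight $s$ the
power
\[
\omega(s)=\mu(\{0\})\cdot\mathbf{1}[s\geq q]+\mu(\{1\})\cdot\mathbf{1}[s\geq q^*],
\]
and splitting changes neither $q$ nor $q^*$. Put $\Omega=\sum_j\omega(x_j)$. In
the degenerate cases with $\PI=\psi_\mu$, the gain is thus $\Omega-\omega(W)$.
If $\PI=\npsi_\mu$ and $\mu(\{0,1\})=1$, the $\psi_\mu$-powers of the other
players are not affected by the split. If one of them is positive, the gain has
the sign of $\Omega-\omega(W)$. Otherwise the gain is
$\mathbf{1}[\Omega>0]-\mathbf{1}[\omega(W)>0]$.

In all cases, the sign of the gain is determined by signs of numbers
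$a\mu(\{0\})+b\mu(\{1\})$ with integers $|a|,|b|\leq m$. These signs form a
fixed finite table, so merging is in $\p$. Moreover, the gain is nondecreasing
in $\Omega$. Rounding each of $x_1,\dots,x_{m-1}$ down to the nearest element
of $\{0,q,q^*\}$, and adding the surplus to $x_m$, does not decrease $\Omega$.
So it suffices to test at most $3^{m-1}$ splits.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\mu$ have polynomial-time moments, let $\mu(\{0,1\})<1$, and let
$\PI\in\{\psi_\mu,\npsi_\mu\}$. Given two WVGs and a coalition in each,
deciding whether the first coalition has greater total $\PI$-power than the
second is in $\pp$.
\end{lemma}

\begin{proof}
Let $M_n$ be the product of the denominators of the moments of orders
$0,\dots,n-1$. By the binomial theorem, $M_n\int p^a(1-p)^{n-1-a}\,d\mu$ is a
nonnegative integer computable in time polynomial in $n$. Hence, for a game
$\G$ with $n$ players, $f(\G,S)=M_n\sum_{j\in S}\psi_\mu(\G,j)$ is a $\sharpp$
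function. The total $\PI$-power of $S$ is $f(\G,S)/\bar f(\G)$, where
$\bar f(\G)$ is $M_n$ for $\psi_\mu$ and $f(\G,N)$ for $\npsi_\mu$. In either
case $\bar f$ is a positive $\sharpp$ function. The question is whether
$f(\G_1,S_1)\bar f(\G_2)>f(\G_2,S_2)\bar f(\G_1)$, and both sides are in
$\sharpp$.
\end{proof}

Our main theorem now follows.

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability measure on $[0,1]$, let
$\PI\in\{\psi_\mu,\npsi_\mu\}$, and fix $m\geq2$.
\begin{enumerate}
\item[(a)] If $(\PI,m)$ is degenerate, then $\PI$-$m$-\BM{} and
$\PI$-$m$-\BS{} are in $\p$.
\item[(b)] Otherwise, $\PI$-$m$-\BM{} is $\pp$-hard and $\PI$-$m$-\BS{} is
$\nppp$-hard, even on $\theta$-majority games for any fixed rational
$\theta\in(0,1)$. If in addition $\mu$ has polynomial-time moments, the two
problems are $\pp$-complete and $\nppp$-complete, respectively.
\end{enumerate}
\end{theorem}

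\begin{proof}
Part (a) is Lemma~\ref{lem:easy}. The lower bounds in (b) are
Theorems~\ref{thm:merge} and~\ref{thm:split}. With polynomial-time moments,
Lemma~\ref{lem:upper} places merging in $\pp$. For splitting, guess the $m$
parts and test them with one query to the problem of Lemma~\ref{lem:upper}.
\end{proof}

By Theorem~\ref{thm:split}, the lower bound for splitting also holds if all $m$
identities must receive positive weight. For the three classical indices we
obtain the following. Its merging statements for the Shapley--Shubik and the
probabilistic Banzhaf index extend~\cite[Theorems~3.5 and~3.9]{RR13} to all the
stated values of $m$ and~$\theta$.

\begin{corollary}
Merging $m$ players is $\pp$-complete and splitting into $m$ identities is
$\nppp$-complete for the normalized Banzhaf and the Shapley--Shubik index for
each $m\geq2$, and for the probabilistic Banzhaf index for each $m\geq3$. This
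holds on $\theta$-majority games for every fixed rational $\theta\in(0,1)$.
\end{corollary}

The upper bounds in Theorem~\ref{thm:main}(b) do need some assumption on $\mu$.
Let $\mu$ be the point mass at a noncomputable $p\in(0,1)$. Take a game with
$n$ players of weight one, one player of weight two, and a quota
$2\leq q\leq n+1$. By~\eqref{eq:owen}, the $\psi_\mu$-gain of the split $(1,1)$
is
\[
(1-2p)\left[\binom{n}{q-1}p^{q-1}(1-p)^{n-q+1}
-\binom{n}{q-2}p^{q-2}(1-p)^{n-q+2}\right],
\]
which has the sign of $(1-2p)\bigl(p-\frac{q-1}{n+1}\bigr)$. An algorithm for
either problem with $m=2$ could thus compare $p$ with any rational in $(0,1)$.
So both problems are undecidable for this semivalue.

Finally, we treat a variable number of players or identities, and manipulators
of small weight.

\begin{theorem}\label{thm:variants}
Let $\mu$ have polynomial-time moments, and let $\PI\in\{\psi_\mu,\npsi_\mu\}$.
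\begin{enumerate}
\item[(a)] If $\mu(\{0,1\})=1$, then $\PI$-\BM{} and $\PI$-\BS{} (with $m$ in
unary) are in $\p$. Otherwise they are $\pp$-complete and $\nppp$-complete,
respectively.
\item[(b)] If $(\PI,m)$ is nondegenerate and the weight of the splitting player
is given in unary, then $\PI$-$m$-\BS{} is $\pp$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\mu(\{0,1\})=1$, then $\mu(\{1\})$ is the first moment and hence
rational. The signs in the proof of Lemma~\ref{lem:easy} can then be computed
directly, and up to order there are only $O(m^2)$ splits to test. Otherwise
$(\PI,3)$ is nondegenerate, which gives the lower bounds. The upper bounds
follow from Lemma~\ref{lem:upper} as before.

(b) There are polynomially many splits, so membership follows from
Lemma~\ref{lem:upper} and the closure of $\pp$ under truth-table reductions.
For hardness, take $H$ as in the proof of Theorem~\ref{thm:merge}, applied to
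$\neg\varphi$, and output $\G^H$ with its player $i$ of weight $m$. Then
$H(1)<0$ if and only if $\varphi\in\majsat$. Every split into at least two
positive parts has $\Lambda(x)=\lambda_1H(1)\cdot|\{j:x_j=1\}|$. By
Lemma~\ref{lem:coeff}(b), this is never positive if $H(1)\geq0$, and it is
positive for $x=(1,\dots,1)$ if $H(1)<0$.
\end{proof}

\section{Conclusions and Open Questions}

For each fixed number of merging players or false identities, we have separated
the easy from the hard cases among all semivalues and all normalized
semivalues. There are only two sources of tractability. A measure on $\{0,1\}$
records just which players win alone and which have a veto, and the
probabilistic Banzhaf index is indifferent to merging two players. In every
other case merging is $\pp$-hard and splitting is $\nppp$-hard, with matching
upper bounds for measures with polynomial-time moments. In particular,
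normalizing the Banzhaf index turns two trivial problems, those for $m=2$, into
a $\pp$-complete and an $\nppp$-complete one.

Our reductions use exponentially large weights, and the gains they produce are
exponentially small. They do not address manipulations that must achieve a
substantial gain. Our upper bound for splitting also does not cover a number of
identities given in binary, where the resulting game can have exponentially
many players. Finally, the Deegan--Packel, Holler, and Johnston indices lie
outside both families, and~\eqref{eq:owen} is not available for them. We do not
know whether they admit a similar classification.

\end{document}
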